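# Local Acceleration of Conditional Gradients Requires an Active Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally accelerated conditional gradient methods minimize a function of condition number $\kappa$ over a polytope with $K+O(\sqrt\kappa\log\frac1\epsilon)$ oracle calls, where the burn-in $K$ does not depend on $\epsilon$. To do so, they store vertices that span the optimal face. Diakonikolas, Carderera, and Pokutta asked whether this storage can be avoided. We show that it cannot.

On an $r$-dimensional simplex, every randomized algorithm that evaluates gradients at nearly feasible points and has room for $r/\kappa^6$ vectors needs $\Omega(r\sqrt\kappa\log\frac1\epsilon)$ linear optimization calls. This holds for arbitrarily small $\epsilon$, with unlimited computation and unlimited gradient calls. The rate is attained with a constant number of vectors when the ambient dimension is at least $r^2$. We also show that $\Omega(r\sqrt\kappa)$ calls remain necessary for low-memory algorithms that may evaluate gradients anywhere.

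## 1 Introduction

Conditional gradient (CG) methods access a polytope $\mathcal X\subseteq\mathbb R^n$ through a linear optimization oracle. The basic method stores a constant number of vectors. Its linearly convergent variants [15] also store an *active set*, a list of vertices whose convex hull contains the iterate, and this list can dominate their cost. Decomposition-invariant methods [2, 9, 10] obtain linear convergence without the list. The rates of both families depend on the dimension of $\mathcal X$ or of its optimal face.

The LaCG method of Diakonikolas, Carderera, and Pokutta [7] (see also [5]) removes this dependence after a burn-in phase, by projecting onto the convex hull of the active set. In one of their experiments, a decomposition-invariant method is nevertheless faster, because its iterations are cheaper. Their paper ends by asking whether the two advantages can be combined. We consider this question for arbitrary algorithms:

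> *Can a method be locally accelerated without storing the optimal face?*

The answer is negative. Without that storage, an algorithm must fetch a constant fraction of the vertices of the face for each step that an accelerated method would take.

### 1.1 Limits of Known Lower Bounds

The classical lower bounds for CG [14, 16] count undiscovered vertices, so they say nothing once all vertices have been seen. Like the recent bounds for curved sets [12], they place no restriction on memory. By [7], no bound of this kind can make the *local* rate on a polytope depend on the dimension. A local bound has to charge the algorithm for vertices that it has seen and forgotten.

Memory–query tradeoffs are known for nonsmooth minimization and for feasibility problems [3, 4, 6, 18]. In our setting the objective alone cannot cause such a tradeoff, since accelerated gradient descent is optimal in high dimension and stores only a few vectors. The difficulty must come from the interaction of the two oracles.

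### 1.2 Contributions and Related Work

**The local rate without an active set.** Let $\mathcal X$ be an $r$-dimensional simplex. After any burn-in, the number of linear optimization calls per unit of $\log\frac1\epsilon$ is as follows.

| Memory | Calls | Source |
|---|---|---|
| $O(r)$ vectors | $O(\sqrt\kappa)$ | [7] |
| at most $r/\kappa^6$ vectors | $\Omega(r\sqrt\kappa)$ | Main Theorem |
| $O(1)$ vectors, if $n\ge r^2$ | $O(r\sqrt\kappa)$ | Proposition 3.4 |

Thus, for fixed $\kappa$, storing $o(r)$ vectors is no better than storing a constant number. The lower bound counts bits and allows any encoding, including sketches and low-precision copies of the active set.

**The product of dimension and acceleration.** Accelerating CG by an outer loop multiplies the accelerated iteration count by a dimension factor. This is the ambient dimension for Catalyst [17] on the simplex, and the dimension of the optimal face in [8]. Our results show that such a product is inherent under limited memory. Theorem 3.2 shows this with no restriction on the query points.

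**From arbitrary memory to stored vectors.** The main tool is Lemma 3.1. Its proof shows that an arbitrary memory state behaves like one of a moderate number of stored low-dimensional subspaces. This is why our bounds do not weaken as the memory grows towards the threshold.

Several ingredients come from earlier work. Combining a chain of hidden directions with a random matrix that must be reread is due to Marsden, Sharan, Sidford, and Valiant [18]. Chen and Peng [6] exploit the freshness of each direction. The proof of Lemma 3.1 combines cell sampling [21], leave-one-out counting [11], and a robust form of the rigidity of random matrices [22]. Our objectives build on smoothed Nemirovski functions [13, 19], chains that alternate between two oracles [1, 24], and nested constructions with guard terms [19, 20].

## 2 Preliminaries

We consider $\min_{x\in\mathcal X}f(x)$, where $f:\mathbb R^n\to\mathbb R$ is convex, $\kappa$-smooth, and $1$-strongly convex on $\operatorname{aff}(\mathcal X)$. The minimizer is $x^*$. An output $\hat x$ is *correct* if $\|\hat x-x^*\|\le\sqrt{2\epsilon}$. Every $\epsilon$-optimal feasible point is correct.

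Norms are Euclidean or spectral unless marked otherwise. We write $\Pi_V$ for the orthogonal projector onto $V$, and $w_J$ for the restriction of $w$ to the coordinates in $J$. The letters $c,C,\kappa_0$ denote positive absolute constants.

### 2.1 Memory-Bounded Methods

An *$S$-bit algorithm* has a state in $\{0,1\}^S$. The state determines its next action, which is one of the following:

1. a *first-order call* at a point $x$, answered by $(f(x),\nabla f(x))$;
2. a *vertex call*, answered by a vertex of $\mathcal X$ that depends only on the request and on $\mathcal X$;
3. halting with an output.

The next state is an arbitrary measurable function of the current state and the exact answer. All these maps may depend on $\epsilon$ and on a random seed of unlimited length, which is not charged to memory. This is the model of [18], with two oracles.

A *vector of memory* means $n\log_2\frac1\epsilon$ bits. Vertex calls include linear optimization over $\mathcal X$, linear optimization over a face (the away oracle of decomposition-invariant methods), and nearest-vertex queries.

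An execution is *nearly feasible* if all its first-order calls lie within distance $\sqrt\epsilon$ of $\operatorname{aff}(\mathcal X)$. The model of [7] allows such calls only in $\mathcal X$. Our relaxation also admits extrapolation and rounding.

### 2.2 Gaussian Matrices and Free Sequences

Let $\Gamma\in\mathbb R^{p\times r}$ have independent $N(0,1/p)$ entries. With probability at least $1-2e^{-pt^2/2}$, its singular values are within $\sqrt{r/p}+t$ of $1$ [23].

For a subspace $V$, the restrictions $\Gamma|_V$ and $\Gamma|_{V^\perp}$ are independent. If $\operatorname{dist}(y,V)\ge\gamma$, multiplying the maximal Gaussian density by the volume of a ball gives
$$\Pr\big[\|\Gamma y-b\|\le\tau\ \big|\ \Gamma|_V\big]\le(2\tau/\gamma)^p\qquad\text{for every }b. \tag{2.1}$$

A sequence is *$\gamma$-free over $V$* if each term has distance greater than $\gamma$ from the sum of $V$ and the span of the preceding terms. Greedy selection gives the following.

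**Fact 2.1.** A set that contains no $\gamma$-free sequence of length $\nu$ over $V$ lies within distance $\gamma$ of $V+U$, for some subspace $U$ of dimension less than $\nu$.

We also use that, in dimension $\nu$, the unit ball has an $\eta$-net of size $(3/\eta)^\nu$ and the unit sphere has a $\frac12$-net of size $5^\nu$.

## 3 The Lower Bound Framework

Throughout, $\kappa\ge\kappa_0$, $r\ge\kappa^6$, $n\ge2r$, and
$$T=\lfloor\sqrt\kappa/256\rfloor,\quad L=4096T^2,\quad M=\lceil10T\log T\rceil,\quad q=\lfloor r/16\rfloor,$$
$$\eta=T^{-10},\quad\delta=T^{-16},\quad\rho=\eta/(4r),\quad N=n-r.$$
We take $\kappa_0$ large. Inequalities are asserted for large $T$, and $o(\cdot)$ refers to $T\to\infty$.

**The polytope.** Let $E\subseteq\mathbb R^r$ be a subspace of dimension at least $r/2$, supplied by Lemma 3.1. Put
$$B=\eta\Pi_E+\Pi_{E^\perp},\qquad y_0=-B\mathbf 1/(2r),\qquad y_j=y_0+Be_j\quad(j\in[r]).$$
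Let $Z\in\mathbb R^{N\times r}$ have independent $N(0,1/N)$ entries. We write points of $\mathbb R^n$ as $(y,\xi)\in\mathbb R^r\times\mathbb R^N$ and set
$$\mathcal X=\operatorname{co}\{(y_j,Zy_j):0\le j\le r\}.$$

This is a simplex, flattened along $E$ and placed in a random subspace. Since $\|B^{-1}\|\le1/\eta$, its relative interior contains every $(y,Zy)$ with $\|y\|\le\rho$. The algorithm may know $E$, and therefore the facet inequalities of $\mathcal X$. The purpose of the flattening is that a direction close to $E$ can only be assembled from many vertices.

**The links.** Fix $2M$ mutually orthogonal subspaces of $E$, each of dimension $s=\lfloor r/(4M)\rfloor$ and each with an orthonormal basis. The *links* $u_0,u_1,\dots$ are independent of one another and of $Z$. Link $u_i$ has independent uniform coordinates $\pm1/\sqrt s$ in subspace number $i\bmod 2M$. Any $2M$ consecutive links are orthonormal. For fixed $z$, Hoeffding's inequality gives
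$$\Pr[\langle u_i,z\rangle>t\|z\|]\le e^{-st^2/2}. \tag{3.1}$$

For $J\subseteq[r]$, let $V_J=\operatorname{span}\{Be_j:j\notin J\}$. The vertices with indices outside $J$ are determined by the restriction of $Z$ to $V_J+\operatorname{span}\{y_0\}$.

In the next lemma, a pair $(z,I)$ stands for a direction $z$ that can be produced from a fixed memory state by fetching the vertices in $I$. The set $I$ may be chosen after the new link has been seen.

**Lemma 3.1.** *There is a subspace $E$ of dimension at least $r/2$ with the following property. Let $\mathcal Z$ be a fixed finite set of pairs $(z,I)$, where $\|z\|\le1$, $I\subseteq[r]$, and $|I|\le q$. Suppose that for every $J\subseteq[r]$ there is a subspace $U_J$ of dimension at most $r/T^{11}$ such that*
$$\operatorname{dist}(z,V_J+U_J)\le\delta\quad\text{whenever }(z,I)\in\mathcal Z\text{ and }I\cap J=\emptyset. \tag{3.2}$$
*Then, for each link $u_l$,*
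$$\Pr\Big[\max_{(z,I)\in\mathcal Z}|\langle u_l,z\rangle|>\frac1{4T^3}\Big]\le e^{-T}.$$

A union bound over $I$ would not prove this, because there are $e^{\Omega(r)}$ sets $I$ and (3.1) gives only $e^{-r/\operatorname{poly}(T)}$. The proof is in Appendix A.

### 3.1 Warm-up: One Scale and Unrestricted Queries

We first build a chain in which the first-order oracle reveals $u_t$, and the algorithm needs a vector correlated with $Zu_t$ to obtain $u_{t+1}$. Let $a=\rho/\sqrt T$, and define the affine functions
$$\ell_1(y,\xi)=a-\langle u_1,y\rangle-\tfrac a{4T},\qquad\ell_t(y,\xi)=\langle Zu_{t-1},\xi\rangle-\langle u_t,y\rangle-\tfrac a{4T}\quad(2\le t\le T).$$
Set
$$\mathcal K_i=\{x:\|x\|\le2\rho,\ \ell_t(x)\le0\text{ for }t\le i\},\qquad f_i(x)=\tfrac12\|x\|^2+\tfrac L2\operatorname{dist}(x,\mathcal K_i)^2.$$
Each $\mathcal K_i$ contains $(au_1,0)$. The objective $f=f_T$ is $\kappa$-smooth and $1$-strongly convex on all of $\mathbb R^n$.

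**Theorem 3.2.** *Let $\kappa\ge\kappa_0$, $m\ge1$, $r\ge\kappa^{25}m$, $n\ge r^2$, and $\epsilon\le r^{-3}$. On this random instance, any $mn$-bit algorithm returns a correct output within $cr\sqrt\kappa$ oracle calls with probability at most $1/10$. First-order calls may be made anywhere.*

With unlimited memory, $r+1$ vertex calls reveal $\mathcal X$, after which $O(\sqrt\kappa\log\frac1\epsilon)$ first-order calls suffice. The proof of the theorem is in Appendix B.1.

### 3.2 All Scales: The Local Rate

A burn-in phase could absorb the cost in Theorem 3.2. To bound the local rate, we need an infinite chain in a fixed dimension. Put
$$\rho_i=\rho e^{-i/T},\qquad a_i=\rho_i/\sqrt T,\qquad c_i=\sum_{j<i}a_ju_j,\qquad D_i(y)=\sqrt{\|y-c_i\|^2+\rho_i^2},$$
$$p_i(y)=\big(D_i(y)+4\rho_i\big)^2-32Ta_i\min\{\langle u_i,y-c_i\rangle,\,a_i\}.$$
Let $g_i=\max_{j\le i}p_j$ and $g=\sup_jp_j$. Let $G_i$ and $G$ be their Moreau envelopes, so that $G(y)=\min_x\{g(x)+\frac L2\|x-y\|^2\}$. In this subsection,
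$$f(y,\xi)=10\,G(y),\qquad f_i(y,\xi)=10\,G_i(y).$$
The truncation $f_i$ depends only on $u_0,\dots,u_i$. We call $(y,\xi)$ *harmless at stage $i$* if
$$\|y-c_i\|>2T\rho_i\qquad\text{or}\qquad|\langle u_l,y-c_i\rangle|\le\rho_i/T^2\ \text{ for all }i\le l<i+M.$$

**Lemma 3.3.** *If $\|Z\|\le3$, then $f$ is convex, $\kappa$-smooth, and $1$-strongly convex on $\operatorname{aff}(\mathcal X)$. Its minimizer over $\mathcal X$ is $(c_\infty,Zc_\infty)\in\operatorname{rel.int}(\mathcal X)$. For $i\ge M$, the functions $f$ and $f_i$ have the same value and gradient at every point that is harmless at stage $i$.*

The hard distribution is that of $(\mathcal X,f)$, conditioned on $\|Z\|\le3$. It does not depend on $\epsilon$.

**Main Theorem.** *Let $\kappa\ge\kappa_0$, let $m\ge1$ be an integer, and let $r\ge\kappa^6m$, $n\ge2r$, and $\epsilon\le r^{-100}$. Consider any algorithm with $m$ vectors of memory. With probability at least $9/10$ over the instance and the seed, the following holds: if the execution is nearly feasible and its output is correct, then it makes at least*
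$$c\,r\sqrt\kappa\,\log\tfrac1\epsilon$$
*vertex calls, regardless of the number of first-order calls.*

*Proof Sketch.* Divide the execution into stages of $q$ vertex calls. A nearly feasible query in a new direction predicts the action of $Z$ on that direction to high precision, which takes $\Omega(n\log\frac1\epsilon)$ bits of information. Hence a memory state supplies only $O(m)$ directions beyond any given set of vertices. This is condition (3.2).

By Lemma 3.1, all queries of a stage are likely to be harmless. By Lemma 3.3, the stage then reveals at most one link. Reaching accuracy $\epsilon$ requires $\Omega(T\log\frac1\epsilon)$ links. The full proof is in Appendix B.2. ∎

The matching upper bound is elementary. We state it in exact arithmetic and count real numbers; we do not analyze rounding.

**Proposition 3.4.** *On any $r$-dimensional simplex, there is a method that stores $O(n+r^2)$ numbers, evaluates gradients only at feasible points, and finds an $\epsilon$-optimal point with $K+O(r\sqrt\kappa\log\frac1\epsilon)$ oracle calls, where $K$ does not depend on $\epsilon$.*

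**Remark 3.5 (No burn-in helps).** Suppose a nearly feasible method with $m\le r/\kappa^6$ vectors succeeds with probability $2/3$ within $K(\mathcal X,f)+A\log\frac1\epsilon$ vertex calls, where $A$ depends only on $r,n,\kappa$. Choose $K_0$ such that $K\le K_0$ on at least half of the hard distribution. Since $\frac13>\frac1{10}$, the Main Theorem gives $K_0+A\log\frac1\epsilon\ge cr\sqrt\kappa\log\frac1\epsilon$. Letting $\epsilon\to0$ yields $A\ge cr\sqrt\kappa$.

**Remark 3.6 (Larger memory).** For any $m\le r/\kappa_0^6$, we may apply the theorem with a smaller condition number. This gives
$$A=\Omega\big(r\min\{\sqrt\kappa,(r/m)^{1/12}\}\big).$$
A dimension-independent local rate therefore requires $\Omega(r)$ vectors, whatever its dependence on $\kappa$.

**Remark 3.7 (Geometry).** The polytope is an affine image of the standard simplex under a map of condition number at most $\kappa^5$. For fixed $\kappa$, its distortion is thus bounded independently of the dimension.

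## 4 Discussion

Among nearly feasible methods, storing a spanning set of the optimal face is, up to a constant factor, the least memory that permits local acceleration. Our instances have real-valued vertices and an unknown affine hull, so the results do not exclude faster methods for particular, explicitly known polytopes.

Several questions remain. We have not optimized the powers of $\kappa$ in the memory thresholds, and the full bound may hold up to $cr$ vectors. We also do not know whether the factor $\sqrt\kappa$ can be obtained on an undistorted simplex. Finally, for unrestricted queries we have proved only the single-scale bound of Theorem 3.2.

## References

1. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
2. M. A. Bashiri and X. Zhang. Decomposition-invariant conditional gradient for general polytopes with line search. *NIPS*, 2017.
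3. M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.
4. M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization. *COLT*, 2023.
5. A. Carderera, J. Diakonikolas, C. Y. Lin, and S. Pokutta. Parameter-free locally accelerated conditional gradients. *ICML*, 2021.
6. X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.
7. J. Diakonikolas, A. Carderera, and S. Pokutta. Locally accelerated conditional gradients. *AISTATS*, 2020. arXiv:1906.07867.
8. D. Garber. Accelerated Frank-Wolfe algorithms: Complementarity conditions and sparsity. arXiv:2511.02821.
9. D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243.
10. D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. *NIPS*, 2016.
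11. B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
12. B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
13. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
14. M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
15. S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*, 2015.
16. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
17. H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.
18. A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
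19. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
21. R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
22. L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
23. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
24. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

## A Proof of Lemma 3.1

Put $k=\lfloor r/T^9\rfloor$, $\gamma=T^{-4}$, and $\beta=\eta\sqrt{r/k}$.

**Step 1: Nets.** The set $\{F\in\mathbb R^{r\times k}:\|F\|_{\rm F}\le\sqrt r\}$ has a $\beta$-net $\mathcal F$ in the spectral norm with $|\mathcal F|\le(C/\eta)^{rk}$.

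To see this, take a maximal $\beta$-separated subset. The spectral balls of radius $\beta/2$ around its points are disjoint. They lie in the Frobenius ball of radius $2\sqrt r$, whose volume is at most $(C/\sqrt k)^{rk}$. Each has volume at least $(c\beta/\sqrt r)^{rk}=(c\eta/\sqrt k)^{rk}$, because an $r\times k$ matrix with independent uniform entries in $[-1,1]$ has norm at most $C\sqrt r$ with probability at least $1/2$ [23].

For each $F\in\mathcal F$ and each $A\subseteq[r]$ with $|A|\le r/8$, fix an $\eta$-net of the unit ball of $\operatorname{range}(F)+\mathbb R^A$. Let $\mathcal N(F)$ be the union of these nets over $A$. Then $|\mathcal N(F)|\le2^r(3/\eta)^{k+r/8}$.

**Step 2: Choice of $E$.** Let $\Gamma$ be as in Section 2.2 with $p=\lfloor r/2\rfloor$, and put $E=\ker\Gamma$. Fix a sequence of length $16k$ in some $\mathcal N(F)$ that is $\gamma$-free over $\{0\}$. By (2.1), applied successively, all its terms satisfy $\|\Gamma w\|\le18\eta$ with probability at most
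$$(36\eta/\gamma)^{16kp}\le(36T^{-6})^{7rk}.$$
There are at most $(C/\eta)^{4rk}$ choices of $F$ and the sequence. The total probability is therefore at most $(CT^{-2})^{rk}<1/2$. Also, $\|\Gamma\|\le3$ with probability greater than $1/2$.

Fix $\Gamma$ with $\|\Gamma\|\le3$ for which no such sequence exists. Fact 2.1 gives:

$(*)$ For every $F\in\mathcal F$, the points of $\mathcal N(F)$ within $6\eta$ of $E$ lie within $\gamma$ of a subspace $W(F)$ of dimension at most $16k$.

**Step 3: Leaving one coordinate out.** For $(z,I)\in\mathcal Z$, let
$$w=\eta B^{-1}z=\Pi_Ez+\eta\Pi_{E^\perp}z.$$
Then $\|w\|\le1$, $\operatorname{dist}(w,E)\le\eta$, and $\langle u_l,w\rangle=\langle u_l,z\rangle$.

The map $z\mapsto(\eta B^{-1}z)_J$ has norm at most one and vanishes on $V_J$. Let $P^J$ be the orthogonal projector in $\mathbb R^J$ onto the image of $U_J$. By (3.2),
$$\|w_J-P^Jw_J\|\le\delta\qquad\text{if }I\cap J=\emptyset. \tag{A.1}$$
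Call $j\in J$ *heavy in $J$* if $P^J_{jj}>1/2$. Since the trace of $P^J$ is at most $r/T^{11}$, at most $2r/T^{11}$ indices are heavy in $J$.

For each $k$-set $H\subseteq[r]$, define $F^H\in\mathbb R^{r\times H}$ as follows. If $j\notin H$ and $j$ is not heavy in $J=H\cup\{j\}$, set
$$F^H_{jb}=P^J_{jb}/(1-P^J_{jj})\qquad(b\in H).$$
All other rows are zero. A row of the first kind has squared norm $P^J_{jj}/(1-P^J_{jj})\le1$, so $\|F^H\|_{\rm F}\le\sqrt r$. For such a row,
$$w_j-(F^Hw_H)_j=\frac{(w_J-P^Jw_J)_j}{1-P^J_{jj}}. \tag{A.2}$$
The matrices $F^H$ do not depend on the individual pair $(z,I)$.

Now fix $(z,I)$. Draw $H$ uniformly among the $k$-subsets of $[r]\setminus I$, and draw $j$ uniformly outside $I\cup H$. Conditionally on $J=H\cup\{j\}$, the index $j$ is uniform in $J$. Hence $j$ is heavy in $J$ with probability at most $2/T^2$. By (A.1), the square of (A.2), counted as zero for heavy $j$, has mean at most $4\delta^2/(k+1)$. Moreover, $\mathbb E\|w_H\|^2\le2k/r$.

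Apply Markov's inequality with factor four to each of these three quantities. We obtain one $H$ for which:

- at most $8r/T^2$ indices $j\notin I\cup H$ are heavy in $H\cup\{j\}$;
- the squares of (A.2) over the other $j\notin I\cup H$ sum to at most $16\delta^2r/k\le\eta^2$;
- $\|w_H\|\le3\sqrt{k/r}$.

Let $A$ consist of $I$, $H$, and these heavy indices, so that $|A|\le r/8$. For each $H$, fix $\tilde F^H\in\mathcal F$ within $\beta$ of $F^H$. Then $w$ is within $\eta+\beta\|w_H\|\le4\eta$ of $\operatorname{range}(\tilde F^H)+\mathbb R^A$. It is therefore within $5\eta$ of a point of $\mathcal N(\tilde F^H)$, and that point is within $6\eta$ of $E$. By $(*)$,
$$\operatorname{dist}\big(w,W(\tilde F^H)\big)\le\gamma+5\eta\le2\gamma.$$

**Step 4: The fresh link.** All the vectors $w$ thus lie within $2\gamma$ of a union of at most $\binom rk$ fixed subspaces of dimension at most $16k$. By (3.1) and a $\frac12$-net of each unit sphere, the projection of $u_l$ onto one of these subspaces has norm above $1/(8T^3)$ with probability at most
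$$\binom rk5^{16k}e^{-s/(512T^6)}\le\exp\Big(\frac{Cr\log T}{T^9}-\frac{cr}{T^7\log T}\Big)\le e^{-T}.$$
The last inequality uses $r\ge T^{12}$. Outside this event, $|\langle u_l,z\rangle|\le1/(8T^3)+2\gamma\le1/(4T^3)$ for every pair. ∎

## B Omitted Proofs from Section 3

It suffices to prove both theorems for each fixed seed, so we assume that the algorithm is deterministic.

Fix the links before $u_i$. For a state $\sigma$ and a possible value $u$ of $u_i$, the *run* $R_i(\sigma,u)$ executes the algorithm from $\sigma$. First-order calls are answered by $f_i$, with $u$ in place of $u_i$, and vertex calls are answered truthfully. The run ends when the algorithm halts or completes $q$ vertex calls. Its *index set* $I$ consists of the nonzero indices of the returned vertices.

A *replay* does the same, but answers vertex calls from a prescribed list of at most $q$ indices. With the true list, it reproduces the run. If the list avoids $J$, the replay is determined by $f_i$ and by the restriction of $Z$ to $V_J+\operatorname{span}\{y_0\}$. There are at most $2^r(r+2)^q$ choices of $u$ and the list.

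### B.1 Proof of Theorem 3.2

Since $N\ge r^2-r$, we have $\|Z^\top Z-\mathrm{Id}\|\le T^{-2}$ with probability $1-o(1)$. Call this event $\mathcal E$.

**The minimizer.** Suppose that $\mathcal E$ holds. Let $y^\circ=a\sum_{t=1}^Tu_t$, which has norm $\rho$. The point $(y^\circ,Zy^\circ)$ lies in $\mathcal X$ and has norm at most $2\rho$. Each $\ell_t$ is at most $\rho/T^2-a/(4T)\le0$ there. Thus $f(x^*)\le2\rho^2$, which gives $\|x^*\|\le2\rho$ and $\operatorname{dist}(x^*,\mathcal K_T)\le\rho/(32T)$.

The gradient of $\sum_t\ell_t$ has norm at most $2\sqrt T$. Writing $x^*=(y^*,Zy^*)$, we get
$$\frac a{16}\ \ge\ \sum_{t=1}^T\ell_t(x^*)=\frac{3a}4-\langle u_T,y^*\rangle+\Big\langle\sum_{t=1}^{T-1}u_t,\,(Z^\top Z-\mathrm{Id})y^*\Big\rangle.$$
The last term has absolute value at most $2a/T$, so $\langle u_T,y^*\rangle\ge a/2$. Since $\sqrt{2\epsilon}\le a/4$, a correct output $(\hat y,\hat\xi)$ satisfies
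$$\|\hat y\|\le3\rho,\qquad\langle u_T,\hat y\rangle\ge a/4. \tag{B.1}$$

**What a state can produce.** Truncate runs and replays after $r^2$ calls. Fix $i<T$ and the earlier links. For each first-order query of $R_i(\sigma,u)$, let $(y',\xi')$ be its projection onto $\mathcal K_i$. Let $\mathcal Z_i(\sigma)$ consist of the pairs $(Z^\top\xi'/(3\rho),I)$, over all $u$ and all such queries. On $\mathcal E$, these vectors have norm at most one. Each projected query has a *name*, consisting of $u$, the index list, and its position in the run. There are at most $r^{2r}$ names.

Fix $\sigma$, $J$, and $\nu=\lfloor r/T^{12}\rfloor$ names whose lists avoid $J$. Let
$$V=V_J+\operatorname{span}\{y_0,u_1,\dots,u_{i-1}\}.$$
Conditioning on $Z|_V$ fixes the replays, since $f_i$ involves $Z$ only through $Zu_1,\dots,Zu_{i-1}$. Write the resulting vectors $\xi'/(3\rho)$ as $Qb_1,\dots,Qb_\nu$, where $Q$ has $\nu$ orthonormal columns and $\|b_t\|\le1$.

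Suppose that the vectors $Z^\top Qb_t$ are $\delta$-free over $V$. Their projections onto $V^\perp$ then span a volume greater than $\delta^\nu$. By the Hadamard and AM–GM inequalities, this volume is at most $(\|\Pi_{V^\perp}Z^\top Q\|_{\rm F}^2/\nu)^{\nu/2}$. So $N\|\Pi_{V^\perp}Z^\top Q\|_{\rm F}^2>N\nu\delta^2$. The left side is a $\chi^2$ variable with at most $r\nu$ degrees of freedom, so this event has probability at most $2^{r\nu/2}e^{-N\nu\delta^2/4}$.

A union bound over $\sigma$, $J$, and the names gives
$$2^{mn+r}\big(r^{2r}2^{r/2}e^{-N\delta^2/4}\big)^\nu\le2^{mn+r}e^{-\nu n/(16T^{32})}\le e^{-n},$$
using $n\ge r^2$ and $r\ge T^{50}m$. Outside this event, Fact 2.1 shows that (3.2) holds for $\mathcal Z_i(\sigma)$, simultaneously for all $\sigma$, with $\dim U_J\le\nu+T\le r/T^{11}$.

**One link per stage.** Concatenate the runs $R_i(\sigma_i,u_i)$ for $i=1,\dots,T-1$, beginning at the initial state. The state $\sigma_i$ depends only on $Z$ and the links before $u_i$.

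Apply Lemma 3.1 to $\mathcal Z_i(\sigma_i)$ and each $u_t$ with $t\ge i$. Apply (3.1) to the at most $r^2$ projected queries of the run and each $u_t$ with $t>i$. With probability $1-o(1)$, in every stage $i$, all projected queries satisfy
$$|\langle Zu_t,\xi'\rangle|\le\rho/T^3\quad(i\le t\le T),\qquad|\langle u_t,y'\rangle|\le\rho/T^2\quad(i<t\le T).$$
Then $\ell_t(y',\xi')\le0$ for all $t>i$. The projection onto $\mathcal K_i$ therefore lies in $\mathcal K_T\subseteq\mathcal K_i$ and is also the projection onto $\mathcal K_T$. Hence $f_i$ and $f$ give the same answers, and the concatenation agrees with the true execution.

If the true execution makes fewer than $(T-1)q\le r^2$ calls, its output is that of the concatenation. The latter is independent of $u_T$, so by (3.1) it satisfies (B.1) with probability $o(1)$. Finally, $(T-1)q=\Omega(r\sqrt\kappa)$. ∎

### B.2 Proofs for the Local Rate

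**Proof of Lemma 3.3.** We have $\sum_{j\ge i}a_j^2=(\frac12+o(1))\rho_i^2$, $\sum_{j\ge i}a_j\le2\sqrt T\rho_i$, and $\rho_{i+M}\le T^{-10}\rho_i$. Since $2M$ consecutive links are orthonormal,
$$\|c_\infty-c_i\|\le\rho_i,\qquad\langle u_i,c_\infty-c_i\rangle=(1+o(1))a_i. \tag{B.2}$$
Therefore $p_j(c_\infty)\le\big((4+\sqrt2)^2-32+o(1)\big)\rho_j^2\le-2\rho_j^2$.

At a point $x$ with $d=\|x-c_\infty\|$, we have $d-\rho_j\le D_j(x)\le d+2\rho_j$. Hence
$$(d+3\rho_j)^2-32\rho_j^2\ \le\ p_j(x)\ \le\ (d+6\rho_j)^2+32\sqrt T\rho_j(d+\rho_j). \tag{B.3}$$
Each $p_j$ is $2$-strongly convex. Its subgradients at $x$ have the form
$$2\big(1+4\rho_j/D_j(x)\big)(x-c_j)-32Ta_j\theta u_j,\qquad\theta\in[0,1], \tag{B.4}$$
and have norm at most $2d+44\sqrt T\rho_j$.

By (B.3), $g$ is finite and $g(x)\ge d^2$, while $g(c_\infty)=0$. So $G$ is minimized at $c_\infty$. It is $L$-smooth, and strongly convex with modulus $2L/(2+L)\ge1$. If $\|Z\|\le3$, then $\|(y,Zy)\|^2\le10\|y\|^2$. Together with $10L\le\kappa$ and $\|c_\infty\|\le\rho$, this proves the first two assertions.

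Now let $y$ be harmless at stage $i\ge M$. Let $x$ minimize $g_i(\cdot)+\frac L2\|\cdot-y\|^2$, and put $d=\|x-c_\infty\|$. It suffices to show that $p_l(x)\le g_i(x)$ for all $l>i$. Since $g\ge g_i$, the point $x$ then also solves the problem for $g$, and both envelopes have the same value and the gradient $L(y-x)$.

*Case 1: $d\ge T\rho_i$.* Choose $j<i$ with $T^{3/4}\le\rho_j/\rho_i\le2T^{3/4}$. By (B.3), $p_j(x)\ge d^2+5T^{3/4}\rho_id$, whereas $p_l(x)\le d^2+C\sqrt T\rho_id$ for $l>i$.

*Case 2: $d<T\rho_i$.* If $\rho_j>T^2\rho_i$, the subgradient bound gives
$$p_j(x)\le-2\rho_j^2+d\,(2d+44\sqrt T\rho_j)\le-\rho_j^2<-32\rho_i^2\le p_i(x).$$
So every piece that is active in $g_i(x)$ has $\rho_j\le T^2\rho_i$, and in particular $j>i-M$.

The vector $L(y-x)$ is a convex combination of subgradients of the active pieces. Thus $\|y-x\|\le\sqrt T\rho_i$ and $\|y-c_i\|\le2T\rho_i$. The second condition in the definition of harmlessness must therefore hold.

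For $i\le l<i+M$, put $h_l=\langle u_l,x-c_i\rangle$. Orthogonality gives $\langle u_l,x-c_j\rangle=h_l$ for every active $j$. Taking inner products in (B.4), we obtain
$$(L+\alpha)h_l=L\langle u_l,y-c_i\rangle+32Ta_i\theta\,\mathbf 1_{l=i}$$
for some $\alpha\ge0$ and $\theta\in[0,1]$. Consequently,
$$|h_l|\le\frac{\rho_i}{T^2}+\frac{a_i}{128T}\mathbf 1_{l=i}. \tag{B.5}$$

Let $i<l<i+M$. Using $\rho_j^2-\rho_{j+1}^2=(2-o(1))a_j^2$ and (B.5),
$$D_l(x)^2-D_i(x)^2=\sum_{j=i}^{l-1}\big(a_j^2-2a_jh_j-\rho_j^2+\rho_{j+1}^2\big)\le-(1-o(1))a_i^2.$$
Since also $\rho_l<\rho_i$ and $\langle u_l,x-c_l\rangle=h_l$,
$$p_l(x)-p_i(x)\le-(1-o(1))a_i^2+32Ta_i\big(|h_l|+|h_i|\big)\le-\big(\tfrac34-o(1)\big)a_i^2<0.$$

For $l\ge i+M$, (B.3) gives $p_l(x)\le d^2+o(\rho_i^2)$. On the other hand, $p_i(x)\ge(d+3\rho_i)^2-32Ta_i|h_i|\ge d^2+8\rho_i^2$. ∎

**Proof of the Main Theorem.** We work with unconditioned $Z$ and condition at the end. We consider only stages with
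$$M\le i\le\tfrac T6\log\tfrac1\epsilon.$$
For these, $\rho_i\ge\epsilon^{1/5}$, because $\rho\ge r^{-3}$ and $\epsilon\le r^{-100}$. By (B.2), a correct output is not harmless at any such stage.

Call $(y,\xi)$ *valid* if $\|\xi-Zy\|\le6\sqrt\epsilon$. If $\|Z\|\le3$, all nearly feasible queries and all correct outputs are valid. We now stop a run at its first invalid first-order query. The *points* of a run are its valid first-order queries and its output, if that is valid. Replays do not test validity.

*Step 1: Representatives.* Fix $i$ and the earlier links, and put $R=2T\rho_i$. Partition the ball $\{y:\|y-c_i\|\le R\}$ into at most $(5r)^r$ cells of diameter at most $R/r$. A *representative* is the first point of a run whose $y$-part lies in a given cell.

Let $\mathcal Z_i(\sigma)$ consist of the pairs $((y-c_i)/R,I)$, over all $u$ and all representatives $(y,\xi)$ of $R_i(\sigma,u)$. The *name* of a representative consists of $u$, the index list, and the cell. There are at most $r^{2r}$ names. A representative is recovered from its name as the first query or output of the replay in that cell.

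*Step 2: What a state can produce.* Fix $\sigma$, $J$, and $\nu=60m$ names whose lists avoid $J$. Let $V=V_J+\operatorname{span}\{y_0\}$. Since $f_i$ does not depend on $Z$, conditioning on $Z|_V$ fixes the recovered points $(y^t,\xi^t)$, whenever they exist.

Suppose that $y^1,\dots,y^\nu$ are $\epsilon^{1/4}$-free over $V$. By (2.1), applied successively, these points are all valid with probability at most $(12\epsilon^{1/4})^{N\nu}\le\epsilon^{n\nu/10}$. A union bound over $\sigma$, $J$, and the names gives
$$\epsilon^{-mn}\,2^r\big(r^{2r}\epsilon^{n/10}\big)^{60m}\le\epsilon^{-mn}\,2^r\epsilon^{3mn}\le\epsilon.$$

Outside this event, apply Fact 2.1, adjoin $y_0$ and $c_i$ to the resulting subspace, and divide by $R$. We have $\epsilon^{1/4}/R\le\epsilon^{1/20}\le\delta$ and $60m+2\le r/T^{11}$. Thus $\mathcal Z_i(\sigma)$ satisfies (3.2), simultaneously for all $\sigma$.

*Step 3: One stage.* Let $\sigma_i$ be any state determined by $Z$ and the links before $u_i$. Condition on these variables, and apply Lemma 3.1 to each $u_l$ with $i\le l<i+M$. Except with total probability $\epsilon+Me^{-T}$, every point of $R_i(\sigma_i,u_i)$ with $\|y-c_i\|\le R$ satisfies
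$$|\langle u_l,y-c_i\rangle|\le R\Big(\frac1{4T^3}+\frac1r\Big)\le\frac{\rho_i}{T^2}.$$
Here we compared the point with the representative of its cell. In that case, all points of the run are harmless at stage $i$.

*Step 4: Many stages.* The number of stages is unbounded as $\epsilon\to0$, so we must allow some of them to fail. Let $P=\lfloor T\log(1/\epsilon)/(24M)\rfloor\ge1$. For $h=1,\dots,P$, *round $h$* consists of the stages $2Mh\le i<2Mh+M$, all of which lie in the permitted range.

The first round starts from the initial state. Within a round, $\sigma_{i+1}$ is the final state of $R_i(\sigma_i,u_i)$ if that run completes $q$ vertex calls, and is $\sigma_i$ otherwise. A round is *good* if the points of all its runs are harmless at their respective stages. After a good round, the next round starts from the last state reached. After any other round, it starts from the state at which that round began.

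The outcome of round $h$ depends only on $Z$ and the links with index below $2M(h+1)$. Hence each $\sigma_i$ is determined by $Z$ and the links before $u_i$. By Step 3, each round fails to be good with probability at most $M(\epsilon+Me^{-T})\le1/100$. By Markov's inequality, at least $P/2$ rounds are good, except with probability $1/50$. Conditioning on $\|Z\|\le3$ at most doubles this probability.

Now suppose that the true execution is nearly feasible and ends with a correct output. By Lemma 3.3 and induction, the runs of the good rounds are consecutive segments of that execution. Such a run is finite and has no invalid query. It also cannot contain the output, which is valid but not harmless. So each of these runs completes $q$ vertex calls, and the execution makes at least
$$\frac P2\,Mq\ \ge\ \frac{qT}{96}\log\frac1\epsilon\ \ge\ c\,r\sqrt\kappa\,\log\frac1\epsilon$$
of them. ∎

**Proof of Proposition 3.4.** The projection of $\mathcal X$ onto at most $r+1$ coordinates has at most $r+1$ vertices, and the oracle optimizes over it. It can therefore be reconstructed with finitely many calls and $O(r^2)$ stored numbers: test the equations and facets of the current hull one at a time, and add any point that violates one.

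Scan the $n$ coordinates, keeping a coordinate whenever it raises the dimension of the projection. At most $r$ coordinates are kept, and the final projection is injective on $\mathcal X$. For each vertex, store an exposing vector supported on the kept coordinates. Any vertex can now be fetched with one call. Compute and store the Gram matrix of the vertices. None of this depends on $\epsilon$.

Now run an accelerated projected method with feasible query points, such as the method $\mu$AGD+ as stated in [7], in barycentric coordinates. Its projections are determined by the Gram matrix and by the inner products of the gradients with the vertices. Each iteration takes one pass over the vertices to assemble the query point, one first-order call, and a second pass to compute these inner products. The method needs $O(\sqrt\kappa\log\frac1\epsilon)$ iterations, up to an additive term independent of $\epsilon$. ∎
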